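# Hardness of Exact Inference for Stochastic Epidemic Models from Incidence Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block sampler of Morsomme and Xu (2022) for the non-Markovian SIR model is uniformly ergodic whatever incidence counts are observed. We ask whether any sampler can give such a guarantee in time polynomial in the population size, and show that none can unless NP = RP. The population mixes homogeneously, and the infectious period may be constant, log-normal, or Weibull with a large shape. With $m$ infections, it is NP-hard even to approximate the likelihood within a factor $\exp(m^{1-\varepsilon})$. For overdispersed infectious periods, hardness persists with equally spaced reports and any prescribed reproduction number. Finally, if standard lattice problems are hard in the worst case, sampling remains hard when the counts are generated by the model itself and its parameters are known.

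## 1 Introduction

Surveillance systems usually report how many people were infected in each of a sequence of time intervals. Fitting a stochastic epidemic model to such counts requires integrating over the unobserved infection and removal times. This integral is routinely called intractable. For a homogeneously mixing population, the word has so far meant that no fast method is known.

Morsomme and Xu (2022) made the problem look more tractable. For the SIR model with non-exponential infectious periods, they construct a surrogate process that cheaply generates entire epidemics matching the counts. For Weibull periods of any known shape, they prove that the resulting data-augmented Markov chain is uniformly ergodic, for any counts and any reporting intervals. Their minorization carries a factor $n^{-m}$, where $n$ is the population size and $m$ the number of infections. It is natural to ask whether a sharper analysis, or a better surrogate, could make the guarantee polynomial.

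There are reasons to hope so. The individuals are exchangeable, so there is no contact network in which to hide a combinatorial problem. With exponential periods, the model is a Markov chain on $O(n^2)$ states. With a constant period and exactly observed infection times, the likelihood is an explicit product.

This article shows that memory and aggregation together make the problem hard. Theorem 1 proves NP-hardness for standard infectious-period distributions, including a constant period. Its instances have unequal reporting intervals and a very high infection rate. Theorem 2 removes both features, using an overdispersed distribution. Theorem 3 shows that the difficulty does not require adversarial data: under the usual assumption of lattice cryptography, there are SIR models whose latent trajectories cannot be sampled efficiently given their own output.

Section 2 sets out the model and earlier work. Section 3 states the theorems and explains their mechanisms, and Section 4 discusses their scope. The proofs are in the appendices.

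## 2 Background and Prior Work

### 2.1 The Non-Markovian SIR Model

A closed population of size $n=S(0)+I(0)$ contains $I(0)$ individuals infected at time $0$. An individual infected at time $\tau_i$ is infectious on $(\tau_i,\tau_i+D_i]$, where the $D_i$ are independent with distribution $F$ on $[0,\infty)$. Each susceptible is infected at rate $\beta I(t)$, and $R_0=\beta S(0)\,\mathbb E D_i$. Given $0=t_0<\dots<t_K=T$, we observe the number $Y_k$ of infections in $\mathcal T_k=(t_{k-1},t_k]$. The latent data $\mathbf Z$ are the individuals' infection and removal times up to $T$. The likelihood is $L=\mathbb P(\mathbf Y=\mathbf y)$, and $m=\sum_k y_k$.

Suppose that $I(0)=1$, and order the infection times as $0=\tau_0<\tau_1<\dots<\tau_m$. On $\{\mathbf Y=\mathbf y\}$, the density with respect to $d\tau\,F^{\otimes(m+1)}(dD)$ is

$$
\beta^m\,(S(0))_m\;W\,\exp\Big\{-\beta\int_0^T S I\,dt\Big\},\qquad W=\prod_{j=1}^m I(\tau_j), \tag{1}
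$$

where $(\cdot)_m$ is the falling factorial. Put $s=S(0)-m$. Integrating $S$ over each infectious period gives the familiar identity (see, e.g., Neal and Roberts, 2005)

$$
\int_0^T S I\,dt=s\sum_i\min(D_i,T-\tau_i)+\sum_{i<j}\min(D_i,\tau_j-\tau_i). \tag{2}
$$

### 2.2 Evaluation and Sampling

An instance consists of a model, reporting times and counts with $L>0$. All numbers are rational and written in binary. We call an algorithm *efficient* if its running time is polynomial in $n$ and the input length. When a Weibull shape $a$ is part of the input, we also allow time polynomial in $a$. NP-hardness is meant with respect to this measure of size, under Turing reductions.

To *evaluate the likelihood within a factor* $e^g$ is to return $\log L$ with error at most $g$. To *sample* is to return $\mathbf Z$ from $\pi(\mathbf Z\mid\mathbf y)$, with times rounded to a requested number of binary digits, which counts towards the input length. Total variation distances refer to these rounded times.

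### 2.3 Prior Work

Data augmentation for epidemics goes back to Gibson and Renshaw (1998) and O'Neill and Roberts (1999). In the Markovian case, Ho et al. (2018) compute transition probabilities directly, and Kendall and Connor (2026) give a perfect sampler conditional on removal times. Roy et al. (2026) obtain a closed-form likelihood for incidence counts by replacing the infection hazard with its large-population limit. The closest work to ours is Morsomme and Xu (2022), whose model and observation scheme we use.

The hardness results that we know for epidemics take a contact network as input. They concern infection probabilities (Shapiro and Delgado-Eckert, 2012), forecasting (Rosenkrantz et al., 2022) and reconstruction from pooled tests (Mishra et al., 2026). Outside epidemiology, Sheldon et al. (2013) prove hardness of inference from aggregate counts in collective graphical models, and Gupta et al. (2024) prove cryptographic hardness of posterior sampling for priors given by diffusion models. We know of no earlier hardness result for a homogeneously mixing epidemic.

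Two steps in our proofs are standard. Weighting optimal solutions so heavily that sampling finds them goes back at least to Jerrum et al. (1986). Obtaining a short lattice vector by subtracting two explanations of the same output is the usual argument for the hash function of Ajtai (1996). Our contribution is to realize these problems inside the SIR model.

## 3 Hardness of Exact Inference

### 3.1 Standard Infectious-Period Distributions

**Theorem 1.** *Fix $\varepsilon>0$, let $I(0)=1$, and consider any one of the following settings.*

*(a) $F$ is a fixed distribution whose support has a rational minimum $d_0>0$, and $F(d_0+x)\ge x^{c_0}$ for some $c_0$ and all small $x>0$.*

*(b) $F$ is a fixed log-normal distribution with rational parameters.*

*(c) $F(x)=1-\exp(-\lambda x^a)$, where the shape $a$ is part of the input.*

*It is NP-hard to evaluate the likelihood within a factor $\exp(m^{1-\varepsilon})$. Unless NP = RP, no efficient algorithm samples $\pi(\mathbf Z\mid\mathbf y)$ within total variation distance $1/2$. In setting (c), the sampling statement also holds for the joint posterior of $(\beta,\lambda,\mathbf Z)$, with any fixed gamma prior on $\lambda$ and an independent gamma prior on $\beta$ given in the input.*

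Setting (a) includes constant periods and shifted exponential, gamma and Weibull distributions. Setting (c), with gamma priors, is that of the uniform ergodicity theorem of Morsomme and Xu. Hence no choice of surrogate process or block size gives an efficient sampler at that level of generality, unless NP = RP.

To see the mechanism, suppose that every period equals $d$ and ends before $T$. By (1) and (2), the infection times have conditional density proportional to

$$
W\exp\Big\{-\beta\sum_{i<j}\min(d,\tau_j-\tau_i)\Big\}.
$$

For large $\beta$ and suitable counts, the infections in an interval gather at one of its two ends. The interval then acts as a binary spin, which interacts with the intervals about one period earlier and later. Winding the time axis around a cylinder of circumference $d$ arranges these spins in a square lattice.

The exponential factor makes neighbouring spins alternate, so a connected group of intervals has two states. Such a group represents a vertex of a planar graph. The factor $W$ penalizes removals that precede infections, and it dominates when two intervals barely overlap after a shift by $d$. Such an overlap represents an edge. The conditional law of the epidemic then concentrates on the maximum independent sets of the graph. Appendix A gives the proof.

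### 3.2 Equally Spaced Reports

The next result uses a distribution under which most cases are isolated on infection and a few, the *carriers*, remain infectious for a long time:

$$
F=(1-p)\,\delta_0+p\,\mathrm{Unif}\{H,H+1,\dots,2H\}. \tag{3}
$$

**Theorem 2.** *Fix $\varepsilon>0$ and a rational $R>0$. Consider instances with $I(0)=1$, $t_k=k$, $R_0=R$ and $F$ of the form (3). It is NP-hard to evaluate the likelihood within a factor $\exp(n^{1-\varepsilon})$. Unless NP = RP, no efficient algorithm samples $\pi(\mathbf Z\mid\mathbf y)$ within total variation distance $1/2$.*

Here the many isolated cases measure the person-time

$$
a_k=\int_{\mathcal T_k}I(t)\,dt
$$

very accurately. A carrier's infection and removal times have the same fractional part. Early counts reveal these fractional parts individually, while later counts reveal their sums over groups of carriers. Recovering the groups is a partition problem (Appendix B).

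### 3.3 Data Generated by the Model

**Theorem 3.** *Suppose that an efficient sampler has the following property. For every model with finitely supported $F$ and $R_0\le\log n$, and every choice of reporting times, if $\mathbf Y$ is drawn from that model then the expected total variation distance between the output law and $\pi(\mathbf Z\mid\mathbf Y)$ is at most $1/4$. Then a randomized polynomial-time algorithm approximates the shortest independent vectors problem, on every lattice, within a factor polynomial in the dimension.*

The nonexistence of such a lattice algorithm is a standard assumption in cryptography. In Appendix C we choose $F$ and the reporting times so that the counts determine certain numbers of carriers up to the solutions of a system of congruences. Subtracting a simulated epidemic from a posterior draw then yields a short solution.

## 4 Discussion and Conclusion

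Homogeneous mixing does not make exact inference from incidence counts tractable. The obstruction applies equally to data augmentation, particle methods and learned samplers. A polynomial guarantee must restrict the model or the observation scheme, and by Theorem 3 it is not enough to assume that the model is correct.

The results are asymptotic, involve large polynomials, and use a growing number of reporting intervals. They do not conflict with the good performance that Morsomme and Xu report. Theorems 2 and 3 rely on discrete distributions with an atom at zero, and the joint posterior in Theorem 1 uses a concentrated prior on $\beta$. We have not settled the case of a fixed Weibull shape such as $a=2$, of a diffuse prior on $\beta$, or of a constant period with equally spaced reports. These are natural places to look for efficient algorithms.

# Appendix

Notation introduced in an appendix is local to it. Instances are assumed to be sufficiently large.

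## A Proof of Theorem 1

### A.1 The Instance

Let $G$ be a simple planar graph with vertex set $V$, and let $\mathrm{mis}(G)$ be the largest size of an independent set. Computing $\mathrm{mis}(G)$ is NP-hard (Garey et al., 1976).

Every planar graph has a visibility drawing with integer coordinates of size $O(|V|)$, computable in polynomial time (Rosenstiehl and Tarjan, 1986; Tamassia and Tollis, 1986). In it, vertices are disjoint vertical segments, and each edge is a horizontal segment that joins the segments of its ends and meets no other vertex segment. Multiply the coordinates by 6. Choose an integer $\ell=O(|V|)$, with $\ell\ge|V|$, such that the drawing lies in $[0,\ell-2]^2$.

A *cell* is an integer point $p=(p_1,p_2)$ of the drawing, and $\mathcal P$ is the set of cells. Cells at distance one are *linked*. Because of the scaling, every link lies in the drawing. For each edge $e$ with left end $(x_0,y_0)$, we *cut* the link between $e^-=(x_0+2,y_0)$ and $e^+=(x_0+3,y_0)$. The uncut links divide $\mathcal P$ into connected clusters $C_v$, one for each $v\in V$.

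Fix an integer $c\ge12$ and set

$$
d=\ell+\tfrac12,\qquad H=2\ell^2,\qquad N=(10\ell)^c,\qquad B=64\ell^2N,
$$

$$
m=HB+|\mathcal P|N\le129\ell^4N,\qquad \eta=\frac1{4m^3},\qquad \delta=m^{-5}.
$$

Identify the cell $p$ with the time $2\ell+\frac12+p_1\ell+p_2(\ell+1)$. Reducing differences modulo $\ell$ shows that these times are distinct, and that two of them differ by $\ell$ or $\ell+1$ exactly when the cells are linked. Also $p\pm d\in\{1,\dots,H\}$.

Let $\alpha_p=\frac14+\frac\eta2$ for the cells $e^\pm$, and $\alpha_p=\frac38$ otherwise. The *overlap* $o_{pq}=\alpha_p+\alpha_q-\frac12$ equals $\eta$ on cut links and lies in $[\frac18,\frac14]$ on uncut links. The data consist of

- $N$ infections in $(p-\alpha_p,p+\alpha_p]$ for each cell $p$;
- $B$ infections in each *anchor* $(k+z_k-\delta,k+z_k]$, $k=1,\dots,H$, with shifts $|z_k|\le\frac1{32}$ chosen below;
- no infections in the remaining intervals up to $T=H+1+\Lambda$, where $\Lambda\ge2d$.

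Let $S(0)=m+s$, and define

$$
\gamma=\int_{|x-d|\le\delta}e^{-\beta sx}F(dx),\qquad \gamma'=\int_{|x-d|>\delta}e^{-\beta s\min(x,\Lambda)}F(dx).
$$

Until Section A.4 we assume that

$$
|\beta-m^2|\le1,\qquad \gamma'\le e^{-m^6}\gamma. \tag{4}
$$

For $A\subseteq V$ and $p\in C_v$, put $\sigma^A_p=-(-1)^{p_1+p_2}$ if $v\in A$, and $\sigma^A_p=(-1)^{p_1+p_2}$ otherwise. These are exactly the sign patterns that alternate along all uncut links. Moreover, $(\sigma^A_{e^-},\sigma^A_{e^+})=(-1,+1)$ exactly when both ends of $e$ lie in $A$.

Write $i\in p$ if infection $i$ falls in the interval of cell $p$, and set $\xi_i=\tau_i-p$ and $x_i=\alpha_p-|\xi_i|$. Let $\Omega_A$ be the set of $\xi$ with $|\xi_i-\sigma_p^A\alpha_p|\le\frac1{32}$ for all $p$ and all $i\in p$.

### A.2 The Energy

Call the periods *regular* if $|D_i-d|\le\delta$ for all $i$. Let $\mathcal E(\xi)=\sum_{i<j}\min(d,\tau_j-\tau_i)$, evaluated with the infections of anchor $k$ moved to $k+z_k$. Since $\beta m^2\delta\le1$, identity (2) gives, for regular periods,

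$$
\beta\int_0^TSI\,dt=\beta s\sum_iD_i+\beta\mathcal E(\xi)+O(1). \tag{5}
$$

Each cell has $\ell$ anchors on either side at distance less than $d$, not counting those at $p\pm d$. Their total contribution does not depend on $\xi$. The anchors at $p\pm d$ contribute a constant plus $BU_p(\xi_i)$ for each $i\in p$, where

$$
U_p(\xi)=\min(0,\xi-z_{p-d})+\min(0,z_{p+d}-\xi).
$$

Orient the links as $p+\ell\to p$ and $p\to p+\ell+1$. Let $c_p$ be the number of cells in $[p-\ell,p)$ minus the number in $(p,p+\ell]$. Then, up to a constant,

$$
\mathcal E(\xi)=\sum_p\Big\{\sum_{i\in p}\big[BU_p(\xi_i)+Nc_p\xi_i\big]+\sum_{i<j\in p}|\xi_i-\xi_j|\Big\}-\sum_{p\to q}\ \sum_{i\in p,\,j\in q}\big(\xi_i-\xi_j-\tfrac12\big)^+. \tag{6}
$$

Let $\mathcal E_A$ be the value of $\mathcal E$ at $\xi_i=\sigma_p^A\alpha_p$, with the terms of the last sum omitted for cut links.

**Lemma 1.** *Given rationals $h_p$ with $N\sum_p|h_p|\le\frac18$, one can compute shifts $|z_k|\le\frac1{32}$ such that*

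*(i) $\mathcal E_A-\mathcal E_\emptyset=N\sum_ph_p(\sigma^A_p-\sigma^\emptyset_p)$ for all $A$;*

*(ii) $\mathcal E(\xi)\ge\mathcal E_\emptyset+\frac12$ outside $\bigcup_A\Omega_A$.*

*Proof.* Suppose first that $\xi_i=\pm\alpha_p$ for all $i\in p$ and all $p$. Let $u_p$ be the average sign in cell $p$. A link $p\to q$ contributes $-N^2o_{pq}(1+u_p)(1-u_q)/4$ to (6). Collecting terms, for a constant $E_0$,

$$
\begin{aligned}
\mathcal E=E_0&+N\sum_p\Big[\tfrac B2(z_{p+d}+z_{p-d})+Nb_p\Big]u_p+\frac{N^2}2\sum_p\alpha_p(1-u_p^2)\\
&+\frac{N^2}4\sum_{\text{uncut}}o_{pq}(1+u_pu_q)-\frac{N^2\eta}4\sum_e(1-u_{e^-})(1+u_{e^+}).
\end{aligned}\tag{7}
$$

Here $b_p=c_p\alpha_p-\frac14\sum_{p\to q}o_{pq}+\frac14\sum_{q\to p}o_{qp}$, with sums over uncut links, so $|b_p|\le\ell/2$.

Set $z_k=0$ unless $k-d$ is a cell. For cells in increasing order, choose $z_{p+d}$ so that the square bracket equals $h_p$. Then $|z_{p+d}|\le|z_{p-d}|+1/(32\ell)$. Each chain of this recursion has at most $\ell$ steps, so $|z_k|\le\frac1{32}$. This proves (i).

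The first and last sums in (7) now each contribute at most $\frac18$ in absolute value. The two middle sums have nonnegative terms. A cell containing both signs contributes at least $(N-1)/2$, and an uncut link with $u_p=u_q=\pm1$ contributes at least $N^2/16$. Thus $\mathcal E\ge E_0-\frac14$ at every endpoint configuration, and $\mathcal E\ge E_0+\frac34$ unless the signs are some $\sigma^A$.

For general $\xi$, move each $\xi_i$ to the nearer endpoint. The function $U_p$ is concave, and $U_p(0)-U_p(\pm\alpha_p)\ge\alpha_p-\frac3{32}\ge\frac58\alpha_p$. The move therefore lowers $BU_p(\xi_i)$ by at least $\frac58Bx_i$. It changes the interaction with the other infections in cells by at most $|\mathcal P|Nx_i\le Bx_i/64$. So $\mathcal E$ falls by at least $\frac B2\sum_ix_i$, which exceeds 1 if some $x_i>\frac1{32}$. Since $\mathcal E_\emptyset\le E_0+\frac18$, (ii) follows. ∎

### A.3 The Weight of Each Configuration

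On $\Omega_A$, order the distances $x_i$ in cell $p$ as $0=x_{(0)}\le x_{(1)}\le\dots\le x_{(N)}$, and let $\Delta_{p,r}=x_{(N-r+1)}-x_{(N-r)}$. For an uncut link, $\xi_i-\xi_j-\frac12$ has constant sign on $\Omega_A$ and absolute value at least $\frac1{16}$. The terms of a cut link vanish unless both ends of its edge lie in $A$. Hence (6) becomes

$$
\mathcal E(\xi)=\mathcal E_A+\sum_p\sum_{r=1}^Nr(\kappa^A_p+N-r)\Delta_{p,r}-\sum_{e\subseteq A}\ \sum_{i\in e^-,\,j\in e^+}(\eta-x_i-x_j)^+. \tag{8}
$$

Here $\kappa_p^A=B-\sigma^A_pNc_p+Nk_p$, where $k_p$ counts the uncut links at $p$ that are directed from sign $+1$ to sign $-1$. Thus $\kappa_p^A\in[B/2,2B]$, and for $p\in C_v$ it depends only on whether $v\in A$.

Let $J$ be the number of pairs $i\in e^-$, $j\in e^+$, over all edges $e$, with $\tau_i+D_i<\tau_j$.

**Lemma 2.** *There are positive integers $W_A$ such that $W\le W_Ae^{-J/m}$ on $\Omega_A$ for regular periods. If $A$ is independent, then $J=0$ and $W=W_A$ there. Moreover,*

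$$
w_A:=W_A\prod_p\prod_{r=1}^N\frac1{r(\kappa_p^A+N-r)}=w_\emptyset\prod_{v\in A}w_v,
$$

*where the $w_v$ are efficiently computable positive rationals that do not depend on the shifts, $\sum_v|\log w_v|\le2m\log m$, and $w_\emptyset\ge m^{-2m}$.*

*Proof.* We have $I(\tau_j)=j-\#\{i:\tau_i+D_i<\tau_j\}$. If $j$ lies in anchor $k$, the only comparisons not already decided by the reporting intervals involve cell $k-d$, and its sign decides them. If $j$ lies in a cell $q$, they involve anchor $q-d$ and the earlier cells linked to $q$. The sign of $q$ decides those with the anchor and across uncut links. All these comparisons hold with a margin larger than $2\delta$, whatever the shifts.

Across a cut link, $\tau_i+D_i<\tau_j$ is possible only if $e\subseteq A$. Define $W_A$ to be the product obtained when it never occurs. Each factor depends on the state of at most one cluster. Each lies in $[1,m]$, because consecutive infections are less than two time units apart. Lowering a factor by $t$ multiplies it by at most $e^{-t/m}$. All the assertions follow, using $\kappa^A_p\in[B/2,2B]$. ∎

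Let $\Gamma_*=N/(10\ell)^9$ and $\Gamma\in\{0,\Gamma_*\}$. Choose integers $g_v$ within 1 of $\Gamma-\log w_v$. In each cluster $C_v$, pick one cell with $p_1+p_2$ even and give it $h_p=g_v/(2Nm^2)$. Set $h_p=0$ elsewhere. Since $\sum_v|g_v|=O(m\log m)$, Lemma 1 applies, and $\mathcal E_A-\mathcal E_\emptyset=-\sum_{v\in A}g_v/m^2$. This completes the instance for each $\Gamma$. Define

$$
C_\Gamma=\beta^{HB}(S(0))_m\Big(\frac{\delta^B}{B!}\Big)^H\gamma^{m+1}w_\emptyset\,e^{-\beta\mathcal E_\emptyset}.
$$

Only $\mathcal E_\emptyset$ depends on $\Gamma$, and it is an efficiently computable rational.

**Proposition 1.** *Under (4), $L=C_\Gamma\exp\{\Gamma\,\mathrm{mis}(G)+O(\ell)\}$. If $\Gamma=\Gamma_*$, then given $\mathbf Y=\mathbf y$, with probability $1-o(1)$, $\xi\in\Omega_A$ for a maximum independent set $A$. The error terms are uniform under (4).*

*Proof.* We integrate (1) over four kinds of region. The periods are regular in the first three.

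*Independent sets.* Integrating out the anchors and the periods gives $(\delta^B/B!)^H\gamma^{m+1}$, up to the bounded factor arising from (5). By (8), the remaining integrand is proportional to the density of independent exponential variables $\Delta_{p,r}$ with rates $\beta r(\kappa_p^A+N-r)$. Call their law $\mathbb Q_A$. By Markov's inequality, the constraint $\max_ix_i\le\frac1{32}$ fails with $\mathbb Q_A$-probability at most $64|\mathcal P|N/(\beta B)\le\frac12$. So the mass of $\Omega_A$ is

$$
e^{O(1)}\,C_\Gamma\prod_{v\in A}w_ve^{\beta g_v/m^2}=C_\Gamma\,e^{\Gamma|A|+O(\ell)}. \tag{9}
$$

*Sets containing an edge.* For $e\subseteq A$, $i\in e^-$ and $j\in e^+$, we have $\tau_j-\tau_i=d+\eta-x_i-x_j$. A pair contributes at most $\eta$ to the last sum in (8), and at most $\delta$ if it is not counted by $J$. Since $\beta\eta\le1/(2m)$, Lemma 2 shows that the integrand is that of the previous case times a factor at most $O(1)e^{-J/(2m)}$.

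Fix one edge $e\subseteq A$, and let $n^\pm$ count the $i\in e^\pm$ with $x_i\le\eta/3$. As $\eta/3>\delta$, we have $J\ge n^-n^+$. Under $\mathbb Q_A$, the $N/2$ spacings nearest the endpoint have rates at least $\beta NB/4$. Hence $n^\pm$ stochastically dominates the minimum of $N/2$ and a Poisson variable with mean

$$
\beta NB\eta/12\ \ge\ \mu:=N/(100\ell^2).
$$

A Chernoff bound gives

$$
\mathbb E_{\mathbb Q_A}e^{-n^-n^+/(2m)}\le2e^{-\mu/8}+e^{-\mu^2/(8m)}\le3e^{-N/(10\ell)^8}=3e^{-10\ell\Gamma_*}.
$$

Since $|A|\le\ell$, all these sets together have mass $o(C_\Gamma)$.

*Other infection times.* Use $W\le m^m$, Lemma 1(ii), and the fact that $\xi$ ranges over a set of volume at most 1. The mass outside $\bigcup_A\Omega_A$ is at most $C_\Gamma\exp\{O(m\log m)-\beta/2\}=o(C_\Gamma)$.

*Irregular periods.* Discard the last sum in (2), and use $T-\tau_i\ge\Lambda$. The integral over irregular periods is at most $(\gamma+\gamma')^{m+1}-\gamma^{m+1}$. As $\beta\mathcal E_\emptyset\le\beta m^2d\le m^5$, the mass is at most $C_\Gamma\exp\{m^5+O(m\log m)-m^6\}=o(C_\Gamma)$.

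Summing (9) over at most $2^\ell$ independent sets proves both claims, since $\Gamma_*\ge(10\ell)^3$. ∎

### A.4 Completion of the Proof

Take $\beta=m^2$ and write $\delta'=\delta/d\ge m^{-6}$. We verify (4) in each setting after a rational change of time unit. Undoing the change rescales $\beta$ and the reporting times and leaves $L$ unchanged.

*(a)* Choose the unit so that the minimum of the support is $d$, and take $s=m^{10}$ and $\Lambda=2d$. Then $\gamma'\le e^{-\beta s(d+\delta)}$ and $\gamma\ge e^{-\beta s(d+\delta/2)}(d_0\delta'/2)^{c_0}$. Since $\beta s\delta=m^7$, (4) holds.

*(b)* Let $\varsigma^2$ be the variance of $\log D$. Take $s=m^{18}$, $\Theta=\beta sd$ and $\Lambda=\Theta^2d$. Rescale time by a power of 2 so that $\log(D/d)$ has mean $\Theta\varsigma^2+\nu$ with $|\nu|\le1$. This takes polynomially many bits. The law of $x=D/d$, multiplied by $e^{-\beta sD}$, is then

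$$
C\exp\{\Theta(\log x-x+1)\}\,\psi(dx),
$$

where $\psi$ is log-normal with parameters $(\nu,\varsigma^2)$ and $C\ge e^{-O(\Theta^2)}$. The exponent is at most $-\Theta\delta'^2/3$ when $|x-1|>\delta'$. It is at least $-\Theta\delta'^2/4$ when $|x-1|\le\delta'/2$, a set with $\psi$-measure of order $\delta'$. Periods longer than $\Lambda$ add at most $e^{-\Theta^3}$ to $\gamma'$. Since $\Theta\delta'^2\ge m^8$, (4) holds.

*(c)* Choose the unit so that $\mathbb P(D>dx)=\exp(-\lambda x^a)$, and take $s=0$, $\Lambda=2d$ and $a=m^{14}$. Then $\gamma'\le\lambda(1-\delta')^a+\lambda^{-1}(1+\delta')^{-a}$. So (4) holds whenever $|\log\lambda|\le m^7$, and in particular for $\lambda=1$.

We have $m\le(10\ell)^{c+4}$ and $\Gamma_*=(10\ell)^{c-9}$. Choose $c$ so that $m^{1-\varepsilon}\le\Gamma_*/10$. By Proposition 1, approximate likelihoods for the two instances $\Gamma=0$ and $\Gamma=\Gamma_*$ determine $\Gamma_*\mathrm{mis}(G)$ with error less than $\Gamma_*/2$. They therefore determine $\mathrm{mis}(G)$.

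A sampler within distance $1/2$ yields, through the signs of the $\xi_i$, a maximum independent set with probability at least $\frac12-o(1)$. Independence can be checked, so this implies NP = RP.

For the joint posterior in (c), give $\beta$ the gamma prior with shape $m^{12}$ and mean $m^2$ in the units above. Call $(\beta,\lambda)$ good if $|\beta-m^2|\le1$ and $|\log\lambda|\le m^7$. The prior probability of the complement is $O(e^{-c'm^7})$ for some $c'>0$. For good parameters, Proposition 1 and the formula for $C_\Gamma$ give $L\ge e^{-m^6}$. Since $L\le1$ always, good parameters have posterior probability $1-o(1)$. Proposition 1 applies to each of them, so a draw from the joint posterior again yields a maximum independent set. ∎

## B Proof of Theorem 2

We reduce from 3-Partition. The input consists of multiples $s_1,\dots,s_{3q}\in(\frac14,\frac12)$ of $1/X$, with sum $q$. The question is whether they can be divided into triples that each sum to 1. This is NP-complete even when the integer $X$ is written in unary (Garey and Johnson, 1979).

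Set $H=4q+1$, $K=2H$, $\eta=1/(4qX)$ and $b=X(HX)^c$ for a large constant $c$. Let

$$
S(0)=512\,bH^5/\eta^2,\qquad\beta=b/S(0),\qquad p=2R/(3bH),
$$

so that $R_0=R$. The counts are $y_k=br_k$, where

$$
r_k=\begin{cases}k+1-s_k,&k\le3q,\\ 3q+1,&3q<k\le H,\\ 3q,&H<k\le H+3q,\\ 3(q-j)+1,&k=H+3q+j,\quad 1\le j\le q,\\ 0,&k=2H.\end{cases}
$$

Thus $m\le2bH^2$. Say that a trajectory *fits* if $\mathbf Y=\mathbf y$ and $|a_k-r_k|\le\eta$ for all $k$. Write $\Gamma=b\eta^2/H$.

*A trajectory that fits encodes a partition.* The initial case must be a carrier, and $I$ is nondecreasing on $(0,H]$. For $k\le3q$, we have $a_k>k$ and $a_{k+1}<k+2$, so $I(k)=I(k+)=k+1$. Hence exactly one carrier is infected in interval $k$, at a time $k-1+s_k'$ with $|s_k'-s_k|\le\eta$.

There are no further carriers. One infected in $(3q,H-\frac12]$ would give $a_H\ge3q+\frac32$. One infected in $(H-\frac12,2H-1]$ would give $a_{2H}\ge\frac12$. Nobody is infected later, since $y_{2H}=0$.

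For $k\ge H$, let $A_k\subseteq\{1,\dots,3q\}$ be the set of these carriers removed in interval $k$. Write $s(A_k)=\sum_{i\in A_k}s_i$, and let $n_k$ be the number of individuals infectious throughout the interval. Then $a_k=n_k+\sum_{i\in A_k}s_i'$. The number $r_k-n_k-s(A_k)$ is a multiple of $1/X$ with absolute value at most $(3q+1)\eta<1/X$, so it is zero. Therefore $s(A_k)$ is an integer, and for $k>H$,

$$
r_{k-1}-r_k=s(A_{k-1})+\big(|A_k|-s(A_k)\big)+\mathbf 1\{D_0=k-1\}.
$$

If $A_k\ne\emptyset$, then $|A_k|\ge2s(A_k)+1$. The bracket is then at least 2, with equality only for a triple of sum 1. Starting from $k=H+1$, where $A_H=\emptyset$, the left side takes the values $1,0,\dots,0,2,3,\dots,3$ up to $k=2H-1$. By induction, $D_0=H$ and each $A_{H+3q+j}$ is a triple of sum 1.

*Trajectories that do not fit have small mass.* Let $\Lambda_k=\int_{\mathcal T_k}\beta SI\,dt$. On $\{\mathbf Y=\mathbf y\}$, we have $ba_k(1-m/S(0))\le\Lambda_k\le ba_k$, and $Hm/S(0)\le\eta/2$. So $|a_k-r_k|>\eta$ implies $|\Lambda_k-y_k|\ge b\eta/2$.

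The exponential supermartingale of a counting process gives $\mathbb E\exp\{\theta Y_k-(e^\theta-1)\Lambda_k\}\le1$. Apply this with $\theta=\pm u$, where $u=\eta/(4H)$, and use $y_k+b\eta/2\le bH$. Summing over $k$ and both signs,

$$
\mathbb P(\mathbf Y=\mathbf y,\ \text{no fit})\le4H\exp\{-ub\eta/2+u^2bH\}=4He^{-\Gamma/16}. \tag{10}
$$

*A partition gives large mass.* Suppose that a partition exists, and restrict (1) to the following trajectories. The initial case has period $H$. For each $i\le3q$, one carrier is infected in $i-1+[s_i,s_i+1/b]$, and is removed in interval $H+3q+j$ if $i$ belongs to the $j$th triple. Its period lies in $\{H,\dots,2H\}$. All other periods are zero. Then $|ba_k-y_k|\le3$ for every $k$, and $a_{2H}=0$.

We have $\beta S\le b$ and $\beta^m(S(0))_m\ge b^me^{-2m^2/S(0)}\ge b^me^{-\Gamma/64}$. Integrating over the times of the isolated cases in interval $k$ gives the Poisson$(ba_k)$ probability of $y_k-\mathbf 1\{k\le3q\}$, which is at least $1/b$ by Stirling's formula. Each carrier's infection time contributes at least $b\cdot b^{-1}=1$. The periods have probability at least $(1-p)^m(p/(H+1))^{3q+1}$. Hence, for large $c$,

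$$
L\ge\exp\{-\Gamma/64-O(H\log b)\}\ge e^{-\Gamma/32}. \tag{11}
$$

Both $n/b$ and $b/\Gamma$ are bounded by fixed powers of $HX$, so we may choose $c$ with $n^{1-\varepsilon}=o(\Gamma)$. If no partition exists, (10) bounds $L$, and comparison with (11) proves the first claim. If one exists, a posterior draw fits with probability $1-o(1)$ and exhibits a partition. This proves the second. ∎

## C Proof of Theorem 3

We use the following result (Ajtai, 1996; Micciancio and Regev, 2007). For polynomials $h(g)$ and $B(g)$, there is a polynomially bounded modulus $q(g)$ with this property. Suppose that a polynomial-time algorithm, given a uniform $A\in\mathbb Z_q^{g\times h}$, finds with probability bounded away from zero a vector

$$
x\in\mathbb Z^h\setminus\{0\},\qquad Ax\equiv0\pmod q,\qquad\|x\|_2\le B. \tag{12}
$$

Then the shortest independent vectors problem in dimension $g$ can be approximated within a polynomial factor in randomized polynomial time.

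We take $h=g^2$, $M=4gh+2g$ and $B=M^5$, and solve (12) for every $A$ with entries in $\{0,\dots,q-1\}$. Asymptotic notation refers to $g\to\infty$.

### C.1 A Network of Linear Equations

We build a bipartite multigraph with *wide* and *narrow* nodes, in which each edge $e$ has a value $s_e\in[0,1]$. Call an integer vector $(\Delta_e)$ *balanced* if $\sum\Delta_e=0$ at every node and $\sum s_e\Delta_e=0$ at every wide node, the sums being over incident edges.

For $i\le g$ and $j\le h$, a wide node $(i,j)$ has three edges, with values $0,\frac12,1$. For $i\le g$, a wide *row node* has $h+2$ edges, with values $A_{i1}/(2q),\dots,A_{ih}/(2q),0,1$. One narrow node joins the last edge of $(i,j)$ to the first edge of $(i+1,j)$, for each $i<g$ and each $j$. Another joins the middle edge of $(i,j)$ to the $j$th edge of row node $i$. All remaining edges end at one final narrow node. There are $M$ edges and fewer than $M$ nodes.

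Balance forces the edges of $(i,j)$ to carry $(-1)^i(x_j,-2x_j,x_j)$ for some $x\in\mathbb Z^h$. The $j$th edge of row node $i$ then carries $2(-1)^ix_j$. The two equations at that node have an integer solution exactly when $q$ divides $(Ax)_i$, and the solution is unique. The equation at the final node follows from the others.

Balanced vectors thus correspond bijectively to solutions of $Ax\equiv0\pmod q$. Since $2^h>q^g$, the pigeonhole principle gives a nonzero solution in $\{0,\pm1\}^h$. Hence there is a balanced $v\ne0$ with $\|v\|_1=O(M)$. We use $v$ only in the analysis.

### C.2 The Epidemic

Set

$$
Q=(2Mq)^{30},\quad\omega=M^{-6},\quad\delta=M^4/Q,\quad\nu=Q^{-24},\quad\rho=Q^{-27},\quad H=\lceil4\log Q\rceil.
$$

Let $S(0)=I(0)=Q^{47}$, $\beta=1/Q$ and $T=H+2$. Number the edges $e$ and the nodes $j$ from 1, and put

$$
u_e=10e/M^2,\qquad w_j=H+1+(j+2Mj^2)/M^5.
$$

Node $j$ receives a *coarse* reporting interval $J_j$. It is $(w_j-\omega,w_j+2\omega]$ for a wide node and $(w_j-3\delta,w_j+3\delta]$ for a narrow one. The rest of $(0,T]$ is divided into *fine* intervals of length $\rho$.

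Each individual is a carrier with probability $Q/S(0)$, and otherwise has period zero. Each edge $e$ defines two *lags*: $w_j-u_e+s_e\omega$ for its wide end $j$, and $w_j-u_e$ for its narrow end $j$. A carrier's period is a uniformly chosen lag plus an independent *jitter*, uniform on $\nu\mathbb Z\cap[-\delta,\delta]$. All such periods lie in $\nu\mathbb Z\cap(H+\frac12,H+\frac32)$, so $R_0\le H+2\le\log n$. The instance has size polynomial in $g$.

Call a carrier *hidden* if it is removed in a coarse interval. A carrier infected at time $\tau$, with the lag of $(e,j)$, can be removed in $J_{j'}$ only if

$$
|\tau-(u_e+w_{j'}-w_j)|\le4\omega.
$$

The points $u_e+w_{j'}-w_j$ are multiples of $M^{-5}$ in $(0,\frac14)$. Those of different edges are distinct, and the integers $j+2Mj^2$ have distinct nonzero differences. The only coincidence is therefore that both ends of $e$ give $u_e$ when $j'=j$.

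Let *cohort* $e$ consist of the carriers with $|\tau-u_e|\le4\delta$. We have shown two things. The infection time of a hidden carrier outside the cohorts determines its lag and its removal interval. A hidden member of cohort $e$ is removed at one of the two ends of $e$, with the corresponding lag.

Let $X_e$ be the number of members of cohort $e$ removed at the wide end of $e$. Call a member *movable* if $|\tau-u_e|\le\delta$ and it has one of the two lags of $e$. A movable carrier is hidden whatever its jitter.

**Lemma 3.** *With probability $1-o(1)$, the epidemic is typical, in the following sense.*

*(i) The initial infectives and the initial susceptibles each include between $Q/2$ and $3Q/2$ carriers, and all carriers are infected before $H$.*

*(ii) Zero and the infection times of the non-initial carriers are more than $10\rho$ apart modulo $\nu$. The initial carriers have distinct periods.*

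*(iii) Each cohort has $\Theta(M^4)$ members, of which $\Theta(M^3)$ are movable.*

*(iv) In each wide interval, the jitters of the carriers removed there sum to $O(M^5/\sqrt Q)$.*

*(v) The statistics $\hat a_k=Q\log\{S(t_{k-1})/S(t_k)\}$, which are functions of $\mathbf Y$, satisfy $|\hat a_k-a_k|\le\sqrt{\rho|\mathcal T_k|}/Q$ for all $k$.*

*Proof.* The counts in (i) are binomial with mean $Q$. Given their bounds, the hazard $\beta I$ is at most 3, and is at least $\frac12$ on $(0,H]$. Some carrier escapes until $H$ with probability $O(Qe^{-H/2})=o(1)$. The history up to $H$ is independent of the lags and jitters.

Carrier infections have intensity at most $5Q$. The times forbidden by (ii) always have measure $O(HQ\rho/\nu)$. So (ii) fails with probability $O(HQ^2\rho/\nu+Q^2\nu/\delta)=o(1)$.

On $(0,1)$, the intensity is also at least a constant multiple of $Q$, with probability $1-o(1)$. By comparison with Poisson processes, each of any polynomially many specified subintervals of length $\Theta(\delta)$ contains $\Theta(M^4)$ carrier infections. A carrier chooses one of two given lags with probability $1/M$, which proves (iii).

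For (iv), condition on the carriers' infection times. Their contributions to the sum are independent and bounded by $\delta$. A contribution has mean zero unless the infection time plus some lag falls within $\delta$ of an endpoint of the interval, which happens for $O(M^5)$ carriers. The sum thus has mean $O(M^5\delta)$ and variance $O(Q\delta^2)=O(M^8/Q)$. Chebyshev's inequality and a union bound give (iv).

Given the carriers' history, the other susceptibles are infected independently with hazard $\beta I$. With probability $1-o(1)$, at least $S(0)Q^{-14}=Q^6/\rho$ of them remain at $T$. Their counts are successively binomial, with success probabilities $1-e^{-\beta a_k}\le3|\mathcal T_k|$. By Bernstein's inequality, the observed fraction deviates by more than $\sqrt{\rho|\mathcal T_k|}/(4Q^2)$ with probability $e^{-\Omega(Q^2)}$. Susceptible carriers change $\log S$ by $O(\rho/Q^5)$. A union bound over the intervals proves (v). ∎

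### C.3 Two Explanations of the Same Counts

**Lemma 4.** *If two typical epidemics have the same counts, then $X'-X$ is balanced.*

*Proof.* By (v), the averages of $I$ and $I'$ over each fine interval differ by less than $\frac12$. By (ii), the jumps of each process in $(0,T]$ have size one and are more than $10\rho$ apart. They are also more than $10\rho$ from $0$, from $T$ and from the endpoints of coarse intervals. Indeed, these points lie in $\nu\mathbb Z$, and initial carriers cannot be removed near them.

If $I$ jumps in a fine interval, it is constant on the two neighbouring intervals. So $I'$ has a jump of the same sign within $2\rho$. By symmetry, this matches bijectively the non-initial carriers of the two epidemics, and also their removals in fine intervals. A removal time is congruent to its infection time modulo $\nu$. By (ii), matched removals therefore belong to matched carriers, or both to initial carriers.

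A carrier hidden in one epidemic is infected before time $\frac13$, so its match is removed before $T$. That removal cannot be in a fine interval, so the match is also hidden. Matched carriers have the same cohort membership, because cohort boundaries lie in $\nu\mathbb Z$. Hidden carriers outside the cohorts have the same lag and removal interval in both epidemics.

The number of removals in a coarse interval is the drop in $I$ between the adjacent fine intervals, so it is the same in both epidemics. With $\Delta=X'-X$, this gives $\sum\Delta_e=0$ at every node.

For a wide interval $\mathcal T_k$, the difference $a_k'-a_k$ is now the difference between the sums of the removal times in it. By (iii) and (iv),

$$
a_k'-a_k=\omega\sum s_e\Delta_e+O\big(Q\rho+M^5\delta+M^5/\sqrt Q\big).
$$

The left side is $O(\sqrt\rho)$ by (v). Both it and the error term are $o(\omega/q)$. As $\sum s_e\Delta_e$ is a multiple of $1/(2q)$, it must vanish. ∎

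**Lemma 5.** *There is a coupling of two copies of the epidemic under which $\tilde{\mathbf Y}=\mathbf Y$ and $\tilde X=X+v$ with probability $1-o(1)$.*

*Proof.* Let the copies share the set of carriers, the history up to $H$, the set of movable carriers, and the periods of all other carriers. We may assume that (i) and (iii) hold. Each movable carrier chooses the wide or narrow end of its edge with probability $\frac12$, and has an independent jitter.

Shifting a unimodal lattice distribution by one step changes it, in total variation, by its largest atom. For the number of wide choices in a cohort, that atom is $O(M^{-3/2})$. We can therefore couple the choices so that, except with probability $O(\|v\|_1M^{-3/2})=o(1)$, we have $\tilde X=X+v$. Assigning the wide choices along a common random ordering ensures that exactly $|v_e|$ members of cohort $e$ choose differently.

Since $v$ is balanced, each $J_j$ receives the same number of movable carriers in both copies. This number is $\Omega(M^3)$ for all $j$, with probability $1-o(1)$. Balance also shows that the sums of their removal times, without the jitters, differ by $O(\delta\sum_{e\ni j}|v_e|)$.

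The sum of their jitters is unimodal on $\nu\mathbb Z$, with largest atom $O(\nu/(\delta M^{3/2}))$. Given the choices, these sums are independent across intervals. We can thus couple the jitters so that the sums of removal times agree within $\nu$ in every $J_j$, except with probability $O(\|v\|_1M^{-3/2})=o(1)$.

Now $\tilde a_k=a_k$ on fine intervals. On coarse intervals $|\tilde a_k-a_k|\le\nu$, and both are at least $\delta$, because movable carriers are removed at least $\delta$ after the left endpoint. By the chain rule for the successive binomial counts, the Kullback–Leibler divergence between the two conditional laws of the remaining counts is

$$
O\big(M\,S(0)\,\beta\nu^2/\delta\big)=O(1/Q).
$$

Pinsker's inequality completes the coupling. ∎

*Proof of Theorem 3.* Let $\psi(\mathbf Y)$ be a mode of $X$ given $\mathbf Y$. When the coupling of Lemma 5 succeeds, the equally likely events $\{X=\psi(\mathbf Y)\}$ and $\{\tilde X=\psi(\tilde{\mathbf Y})\}$ cannot both occur. Hence $\mathbb P\{X=\psi(\mathbf Y)\}\le\frac12+o(1)$.

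Simulate $(\mathbf Z,\mathbf Y)$ from the model, which takes polynomial time at the required precision. Let $\mathbf Z'$ be an independent draw from $\pi(\cdot\mid\mathbf Y)$. Then

$$
\mathbb P(X'=X)\le\mathbb P\{X=\psi(\mathbf Y)\}\le\tfrac12+o(1).
$$

Both $(\mathbf Z,\mathbf Y)$ and $(\mathbf Z',\mathbf Y)$ have the law of the model, so both epidemics are typical with probability $1-o(1)$. By Lemma 4 and (iii), with probability at least $\frac12-o(1)$ the vector $X'-X$ is balanced and nonzero, with entries $O(M^4)$. The corresponding $x$ has norm $O(M^4\sqrt h)\le M^5$, so it satisfies (12).

By (ii), $X$ and $X'$ can be read from event times rounded to precision $\rho$. Replacing $\mathbf Z'$ by the output of the assumed sampler lowers the success probability by at most $\frac14$. We have therefore solved (12), for every $A$, in polynomial time and with probability at least $\frac14-o(1)$. ∎
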